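\documentclass[twoside,a4paper]{article}

\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{corollary}{\sc Corollary}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{definition}{\sc Definition}[section]
\newtheorem{example}{\sc Example}[section]
\newtheorem{observation}{\sc Observation}[section]
\newenvironment{proof}[1][Proof]
  {\par\smallskip{\sc #1.\hskip 5pt}}{\hfill$\Box$\par\medskip}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\conv}{{\rm conv}}
\newcommand{\intt}{{\rm int}}
\newcommand{\one}{\mathbf{1}}

\title{Every rational maximal lattice-free polytope is a section of an
integral maximal lattice-free simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that every rational maximal lattice-free polytope is a lattice
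section of an integral maximal lattice-free simplex. For a $d$-simplex
whose vertices have common denominator $q\geq6$, dimension
$d+\log_2\log_2q+O(1)$ suffices, and for all $d\geq2$ our bound exceeds
the worst case by at most five. For a $d$-polytope with $m$ facets,
described by integers of absolute value at most $U\geq2$, dimension
$m+\log_2\log_2U+O(\log(d+1))$ suffices. It follows that every rational
valid inequality for a rational mixed integer linear set is a single cut
from such a simplex, once the integer variables are mapped to a larger
space. The construction also shows that recognizing these simplices is
DP-complete. Finally, we prove that every integral simplex occurs as a
face of one of them, and we determine, up to one dimension per facet,
which unit cubes fit simultaneously into the interiors of their facets.
\end{abstract}


\section{Introduction}

A polytope in $\R^d$ is integral if its vertices lie in $\Z^d$, and
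rational if they lie in $\Q^d$. All polytopes are full-dimensional unless
they are introduced as faces. We work with the following notion.

\begin{definition}
A full-dimensional closed convex set is lattice-free if its interior
contains no integer point. It is maximal lattice-free if, in addition, no
other lattice-free set contains it.
\end{definition}

By a theorem of Lov\'asz \cite{lovasz}, a lattice-free polytope is maximal
exactly when the relative interior of every facet contains an integer
point. Maximal sets yield the strongest intersection cuts \cite{balas}.

Andersen, Wagner, and Weismantel \cite{source} proposed to generate cuts
from the integral simplices among these sets. They listed the seven such
simplices in dimension three and bounded those with vertices on the
coordinate axes. They also found a parity restriction on the integer
points in the facets. A characterization in higher dimensions was left
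open. Their conjecture that the list is finite in each dimension was
proved in \cite{aww,nz}, and the sharp bound on the lattice diameter was
found in \cite{akn}.

In a fixed dimension, integral maximal lattice-free simplices are
therefore exceptional objects. They are also too few for the intended
application. Cuts from integral lattice-free polyhedra reach the mixed
integer hull of a rational polyhedron in finitely many rounds \cite{dw},
but none of the inclusion-maximal ones can be left out (see
\cite{delpia} and \cite[Section~1]{akw}). From dimension three on, these
include polytopes which are not simplices. The results that give the hull
in one round use much more general disjunctions \cite{dash,joerg}.

In this paper, we show that the situation is reversed if dimensions may be
added. Every rational maximal lattice-free polytope is a section of an
integral maximal lattice-free simplex. Passing to a simplex costs one
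dimension for each facet beyond $d+1$. Clearing a denominator $q$ then
costs only $\log_2\log_2q+O(1)$ dimensions, which is optimal up to an
additive constant. In this way, integral simplices generate all rational
cuts for rational mixed integer linear sets. For the same reason they
admit no characterization by short certificates, unless
$\mathrm{NP}=\mathrm{coNP}$. We further show that every integral simplex
occurs as a face, and that the parity argument of \cite{source} is sharp
up to one dimension per facet.

The closest earlier work known to us is that of Averkov, Kr\"umpelmann,
and Weltge \cite{akw}. They study integral lattice-free polytopes of
width two through their half-integral middle sections, which corresponds
to the denominator two. Our result on faces is an analogue of the theorem
of Haase and Melnikov \cite{hm} that every integral polytope is a face of
a reflexive one. Other borrowed ideas are credited where they are used.

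Section \ref{sections} presents the results on sections and cutting
planes, and Section \ref{faces} those on faces and facets. The proofs are
carried out in Sections \ref{det.constr}--\ref{det.faces}. Logarithms are
to base two, and $C$ denotes a suitable absolute constant.


\section{Sections of integral simplices} \label{sections}

\begin{definition}
A polytope $L\subseteq\R^d$ is a section of a polytope $S\subseteq\R^n$ if
some affine map $\varphi:\R^d\to\R^n$ sends $\Z^d$ bijectively onto
$\Z^n\cap\varphi(\R^d)$ and satisfies $\intt(L)=\varphi^{-1}(\intt(S))$.
\end{definition}

The Sylvester sequence is given by $s_1=2$ and $s_{j+1}=s_1\cdots s_j+1$.
It satisfies (see \cite[Proposition~3.4]{akn})
\begin{equation} \label{sylv}
 s_{j+1}-1=s_j(s_j-1),\qquad
 \sum_{i=1}^j\frac1{s_i}=1-\frac1{s_{j+1}-1},\qquad
 2^{2^{j-2}}\leq s_j\leq 2^{2^{j-1}}.
\end{equation}
For $q\geq6$, let $r(q)$ be the least index $r$ with $s_r\geq q$. Then
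\[
 \log\log q+1\ \leq\ r(q)\ <\ \log\log q+3.
\]
Our construction has three steps.

\begin{enumerate}[I)]
\item A rational polytope with $m$ facets is a section of a rational
 simplex of dimension $m-1$. This is the familiar passage to slack
 variables. We compress the simplex towards the section until it has no
 further integer points.
\item Three more dimensions allow us to exchange a denominator $q$ for any
 sufficiently large denominator $N$, without losing maximality.
\item For $N=s_1\cdots s_r$, the denominator $N$ is cleared by $r$ new
 vertices on coordinate axes. This step combines the Sylvester simplices
 of \cite{zpw,source} with a special case of the coproduct of Averkov and
 Basu \cite{ab}.
\end{enumerate}

Step II) is the main new ingredient. Step III) alone reaches very few
denominators; for instance, $4$ divides no product $s_1\cdots s_r$.

\begin{theorem} \label{main}
Let $q\geq6$ be an integer and $r=r(q)$.
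\begin{enumerate}[(a)]
\item Let $L\subseteq\R^d$ be a maximal lattice-free polytope with $m$
 facets such that $qL$ is integral. Then $L$ is a section of an integral
 maximal lattice-free polytope $S$ of dimension $d+r+3$ with $m+r+3$
 facets. In particular, $S$ is a simplex if $L$ is.
\item For every $d\geq2$ there is a maximal lattice-free simplex
 $L\subseteq\R^d$, with $qL$ integral, which is a section of no integral
 maximal lattice-free polytope of dimension less than $d+r-2$.
\end{enumerate}
\end{theorem}

The polytope in (a) is explicit. With $N=s_1\cdots s_r$, its vertices are
the columns of
\[
 \begin{pmatrix}
  qNv & 0 & 0 & 0 & 0\\
  (4-q)N & 4N & 4N & (4-q)N & 0\\
  (2q-5)N & -5N & -5N & (q-5)N & 0\\
  q^2-6q+10 & 10-4q & 10-3q & q^2-7q+10 & 0\\
  0 & 0 & 0 & 0 & s_je_j
 \end{pmatrix},
\]
where $v\in\R^d$ runs through the vertices of $L$ and $e_j$ through the
unit vectors of $\R^r$. Adding Step I) gives the result in the title.

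\begin{theorem} \label{universal}
Let $L\subseteq\R^d$ be a maximal lattice-free polytope with $m$ facets.
Suppose that the coefficients and right hand sides of its facet
inequalities are integers of absolute value at most $U$, where $U\geq2$.
Then $L$ is a section of an integral maximal lattice-free simplex of
dimension at most
\[
 m+\log\log U+C\log(d+1).
\]
For every $d\geq2$ and arbitrarily large $U$, some such $L$ with $m=d+1$
requires dimension at least $m+\log\log U-3$.
\end{theorem}

We turn to cutting planes. Let $P\subseteq\R^d\times\R^p$ be a polyhedron
of any dimension, whose first $d$ variables are required to be integer.
Let $S\subseteq\R^n$ be lattice-free. We call an inequality an
\emph{$S$-cut} if, for some affine map $\varphi:\R^d\to\R^n$ with integer
coefficients, it holds at all $(x,y)\in P$ with
$\varphi(x)\notin\intt(S)$. Thus $S$ is applied to $n$ integer
combinations of the integer variables. Every $S$-cut is valid for
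$P\cap(\Z^d\times\R^p)$.

\begin{corollary} \label{cuts}
Let $P=\{(x,y):Ax+By\leq b\}$, and let $\alpha x+\beta y\leq\gamma$ be
valid for $P\cap(\Z^d\times\R^p)$, where all data are integer. Let
$D\geq2$ bound the absolute values of the subdeterminants of
$\left(\begin{smallmatrix}A&B&b\\ \alpha&\beta&\gamma\end{smallmatrix}\right)$.
Then the inequality is an $S$-cut for an integral maximal lattice-free
simplex $S$ of dimension at most
\[
 2^d+\log\log D+C\log(d+1).
\]
For every $d\geq2$, some instance requires dimension at least $2^d-1$, and
instances with arbitrarily large $D$ require dimension at least
$\log\log D$.
\end{corollary}

The corollary describes which cuts integral simplices can express. It does
not provide a faster way of finding a violated cut.

The next consequence concerns the characterization sought in
\cite{source}. Recall that DP consists of the intersections of a language
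in NP with a language in coNP. A DP-complete problem lies in neither of
these two classes unless they coincide.

\begin{corollary} \label{dp}
It is DP-complete to decide whether an integral simplex, given by its
vertices and of arbitrary dimension, is maximal lattice-free.
\end{corollary}


\section{Faces and facets of integral simplices} \label{faces}

An integral simplex $F\subseteq\R^e$ \emph{occurs as a face} of
$S\subseteq\R^n$ if some face of $S$ is unimodularly equivalent to
$F\times\{0\}$. Its normalized volume is $V=e!\,{\rm vol}(F)$.

\begin{theorem} \label{facethm}
Let $e\geq1$.
\begin{enumerate}[(a)]
\item Every integral $e$-simplex of normalized volume $V$ occurs as a face
 of an integral maximal lattice-free simplex in each dimension
 \[
  n\geq e+\log\log(2V)+C\log(e+1).
 \]
\item For arbitrarily large $V$, some integral $e$-simplex of normalized
 volume $V$ occurs in this way only if $n>e+\log\log V-\log(2e)$.
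\end{enumerate}
\end{theorem}

Consider the case $e=1$. The simplex constructed in
\cite[Section~3]{source} has an edge of lattice length
$s_n-1<2^{2^{n-1}}$, and no longer edge is possible
\cite[Theorem~2.9]{akn}. By Theorem \ref{facethm}, for $n\geq C$
\emph{every} positive integer up to $2^{2^{n-C}}$ is the length of an edge
in dimension $n$.
\bigskip

Next we look at the integer points in the facets. For a facet
${\cal F}_i$ of a simplex in $\R^d$, let $\rho_i$ be the largest $t$ such
that the relative interior of ${\cal F}_i$ contains a set unimodularly
equivalent to $\{0,1\}^t\times\{0\}$. This is our reading of the
sublattice rank in \cite[Observation~3.1]{source}, whose proof counts
parity classes. That observation says that $\rho_i=d-1$ for at most one
facet. Its argument gives part (a) below, and part (b) shows that
integrality imposes almost nothing further.

\begin{theorem} \label{kraft}
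Let $d\geq2$.
\begin{enumerate}[(a)]
\item Every maximal lattice-free $d$-simplex satisfies
 $2^{\rho_0}+\dots+2^{\rho_d}\leq2^d$.
\item If nonnegative integers $t_0,\dots,t_d$ satisfy
 $2^{t_0}+\dots+2^{t_d}\leq2^d$, then some integral maximal lattice-free
 $d$-simplex has $\rho_i\geq t_i-1$ for all $i$.
\end{enumerate}
\end{theorem}

In particular, all facets can simultaneously have
$\rho_i\geq d-\lceil\log(d+1)\rceil-1$. They can also all contain doubly
exponentially many interior integer points.

\begin{example}
Let $r\geq3$ and $2M=s_r-1$. Let $L\subseteq\R^3$ be the tetrahedron on
which
\[
 Mx_1+x_2,\quad Mx_1+1-x_2,\quad M(1-x_1)+x_3,\quad M(1-x_1)+1-x_3
\]
are nonnegative. At an integer point with $x_1\leq0$, one of the first two
functions is nonpositive. If $x_1\geq1$, one of the last two is. So $L$ is
lattice-free. The $2M$ integer points $(0,0,x_3)$ with $-M<x_3\leq M$ are
interior to the first facet, and the other facets are symmetric to it.
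Moreover, $2ML$ is integral. Theorem \ref{main} and the last assertion of
Lemma \ref{lift} give an integral maximal lattice-free simplex of
dimension $r+6$ with at least $s_r-1$ integer points in the relative
interior of every facet. $\hfill\diamond$
\end{example}


\section{Details on the construction of sections} \label{det.constr}

An \emph{integer function} is an affine function with integer
coefficients, the constant term included. A \emph{system} is a list
$f_1,\dots,f_m$ of $m\geq2$ affine functions on $\R^d$. We call it
\emph{bounded} if the linear parts have rank $d$ and $\sum_i\lambda_if_i$
is a positive constant for some $\lambda_1,\dots,\lambda_m>0$. We call it
\emph{critical} if
\begin{enumerate}
\item[(C1)] no integer point makes all $f_i$ positive, and
\item[(C2)] for each $i$ there is an integer point $p^i$ with
 $f_i(p^i)=0$ and $f_j(p^i)>0$ for all $j\neq i$.
\end{enumerate}
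The facet inequalities $f_i\geq0$ of a polytope form a bounded system. By
Lov\'asz's theorem, this system is critical if and only if the polytope is
maximal lattice-free. Conversely, a bounded critical system is the facet
system of such a polytope: all $f_i$ are positive at
$\frac12(p^1+p^2)$, and the point $p^i$ shows that $f_i$ defines a facet.

A standard example is the system of the $2^d$ functions
\begin{equation} \label{delta}
 \delta_u(x)=\sum_{j:\,u_j=0}x_j+\sum_{j:\,u_j=1}(1-x_j),
 \qquad u\in\{0,1\}^d.
\end{equation}
Given $x\in\Z^d$, put $u_j=1$ exactly when $x_j\geq1$. Then each of the
$d$ terms of $\delta_u(x)$ is nonpositive, which gives (C1). The points of
$\{0,1\}^d$ give (C2).

\subsection*{Clearing denominators}

Steps II) and III) are two instances of one operation.

\begin{definition}
A frame is a simplex
$Z=\{z\in\R^k:\tau(z),g_1(z),\dots,g_k(z)\geq0\}$, given by integer
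functions, with the following properties.
\begin{enumerate}
\item[(F1)] $Z$ has an interior integer point, and $\tau=1$ at every such
 point.
\item[(F2)] For each $j$, the relative interior of the facet $g_j=0$
 contains an integer point with $\tau\geq2$.
\end{enumerate}
\end{definition}

Let $b^0,\dots,b^k$ be the vertices of $Z$, where $\tau(b^0)>0$. For a
polytope $L\subseteq\R^d$ with facet functions $f_i(x)=a_ix+c_i$,
$i=1,\dots,m$, put
\begin{align*}
 Z*L&=\{(x,z):z\in Z,\ x\in\tau(z)L\}\\
    &=\conv\big((\tau(b^0)L\times\{b^0\})\cup\{(0,b^1),\dots,(0,b^k)\}\big).
\end{align*}
This is a $k$-fold pyramid over $\tau(b^0)L$. It has dimension $d+k$, and
its $m+k$ facet functions are $\hat f_i(x,z)=a_ix+c_i\tau(z)$ and
$g_j(z)$.

\begin{lemma} \label{lift}
The polytope $L$ is a section of $Z*L$, and $Z*L$ is maximal lattice-free
if and only if $L$ is. If every facet of $L$ has at least $t\geq1$ integer
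points in its relative interior, then so has every facet of $Z*L$.
\end{lemma}

\begin{proof}
Fixing $z$ at an interior integer point of $Z$ exhibits $L$ as a section.
On this section we have $\hat f_i=f_i$ and $g_j>0$.

Let $(x,z)$ be an integer point at which all $g_j$ are positive, while the
$\hat f_i$ are nonnegative and not all zero. Since
$\sum_i\lambda_i\hat f_i$ is a positive multiple of $\tau$, the point $z$
is interior to $Z$. By (F1), $\tau(z)=1$, and so $\hat f_i(x,z)=f_i(x)$.
Hence (C1) holds for $Z*L$ if and only if it holds for $L$. Likewise, (C2)
holds for $\hat f_i$ if and only if it holds for $f_i$.

It remains to find integer points in the facet $g_j=0$. Take $z$ as in
(F2), and take integer points $p^1,p^2$ in the relative interiors of two
different facets of $L$. For $x=(\tau(z)-1)p^1+p^2$ we obtain
\[
 \hat f_i(x,z)=(\tau(z)-1)f_i(p^1)+f_i(p^2)>0\qquad\text{for all }i.
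\]
Thus $(x,z)$ is interior to this facet. Different choices of $p^2$ give
different points.
\end{proof}

\begin{lemma} \label{axisframe}
Let $r\geq1$ and $N=s_1\cdots s_r$. Then
$Z_r=\conv(0,s_1e_1,\dots,s_re_r)$ is a frame with $g_j=z_j$ and
$\tau=N(1-\sum_jz_j/s_j)$. If $NL$ is integral, then $Z_r*L$ is integral
and has $NL\times\{0\}$ as a face.
\end{lemma}

\begin{proof}
By \eqref{sylv}, $\tau(\one)=1$ for $\one=(1,\dots,1)$. Every positive
integer vector therefore has $\tau\leq1$, which gives (F1). The points
$\one-e_j$ have $\tau=1+N/s_j\geq2$, which gives (F2). The last claim
follows from $b^0=0$ and $\tau(0)=N$.
\end{proof}

The second frame is a very flat tetrahedron. It meets only one of the
planes $z_3\in\Z$, and its intersection with that plane is a quadrilateral
which depends on $q$ but not on $N$.

\begin{lemma} \label{flatframe}
Let $q\geq6$ and $N\geq q(q-1)$ be integers. Then the functions
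\begin{align*}
 \tau&=1+z_1+z_2, & g_1&=(q-5)(1-z_1)+z_2-Nz_3,\\
 g_3&=2(1-z_1)+(1-z_2), & g_2&=(q-4)z_1+(1-z_2)+Nz_3
\end{align*}
define a frame $Z_{q,N}\subseteq\R^3$. If $qL$ is integral, then so is
$N(Z_{q,N}*L)$.
\end{lemma}

\begin{proof}
We have $\tau+g_1+g_2+g_3=q$ and
\begin{gather*}
 z_1=4-\tau-g_3,\qquad z_2=2\tau+g_3-5,\\
 Nz_3=(q-2)\tau+g_2+(q-3)g_3-4q+10.
\end{gather*}
Hence the four functions define a tetrahedron. At each vertex one of them
equals $q$ and the others vanish. In particular, $\tau(b^0)=q$, and the
vertices lie in $\Z^2\times\frac1N\Z$. This proves the claim on
integrality.

The values of $Nz_3$ at the vertices are
\[
 q^2-6q+10,\qquad 10-4q,\qquad 10-3q,\qquad q^2-7q+10.
\]
They are less than $q(q-1)$ in absolute value. Thus every integer point of
the tetrahedron has $z_3=0$. Consider such a point.
\begin{itemize}
\item If $z_1\geq1$ and $z_2\leq0$, then $g_1\leq0$.
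\item If $z_1\leq0$ and $z_2\geq1$, then $g_2\leq0$.
\item If $z_1\geq1$ and $z_2\geq1$, then $g_3\leq0$.
\end{itemize}
An interior integer point therefore has $z_1,z_2\leq0$, and so $\tau=1$.
The points required in (F1) and (F2) are the following.
\[
 \begin{array}{c|cccc}
  z & \tau & g_1 & g_2 & g_3\\ \hline
  (0,0,0) & 1 & q-5 & 1 & 3\\
  (1,0,0) & 2 & 0 & q-3 & 1\\
  (0,1,0) & 2 & q-4 & 0 & 2\\
  (1,1,0) & 3 & 1 & q-4 & 0
 \end{array}
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Let $N=s_1\cdots s_r$. By \eqref{sylv}, $N=s_r(s_r-1)\geq q(q-1)$. By the
three lemmas,
\begin{equation} \label{S}
 S=Z_r*(Z_{q,N}*L)
\end{equation}
has all the required properties.
\end{proof}

\subsection*{From polytopes to simplices}

\begin{lemma} \label{slack}
Let $f_1,\dots,f_m$ be a bounded system of integer functions on $\R^d$,
with coefficients of absolute value at most $U$. In polynomial time, one
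can construct a simplex $T\subseteq\R^{m-1}$ and an integer $q$ with
$6\leq q\leq(mU)^{O(d^2)}$ such that $qT$ is integral and the following
holds. The simplex $T$ is maximal lattice-free if and only if the system
is critical, and in that case the polytope defined by the system is a
section of $T$.
\end{lemma}

\begin{proof}
Let $a_i$ be the linear part of $f_i$. We may assume that $a_1,\dots,a_d$
are independent. Each $-a_i$ is a nonnegative combination of independent
vectors $a_j$, which can be found by linear programming. Clear the
denominators in these $m$ relations by Cramer's rule and add them up. This
gives positive integers $\lambda_i\leq(mU)^{O(d)}$ with
$\sum_i\lambda_ia_i=0$.

We also need the constant $K=\sum_i\lambda_if_i$ to be positive. By
boundedness, the conditions $\mu\geq0$ and $\sum_i\mu_if_i=1$ are
feasible. Take a basic solution, clear its denominators, and add $|K|+1$
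times the result to $\lambda$. Now $K>0$, and all these integers are still
at most $(mU)^{O(d)}$.

Introduce variables $w_{d+1},\dots,w_{m-1}$. For an integer $M\geq6$, put
\begin{gather*}
 h_i=\lambda_if_i(x)\quad(i\leq d),\qquad
 h_i=\lambda_if_i(x)+Mw_i\quad(d<i<m),\\
 h_m=K-h_1-\dots-h_{m-1}.
\end{gather*}
The functions $h_1,\dots,h_{m-1}$ are affine coordinates, so the
inequalities $h_i\geq0$ define a simplex $T$. For $w=0$ we have
$h_i=\lambda_if_i$ for all $i$.

At a vertex of $T$, every $h_i$ equals $0$ or $K$. Let
$q_0=|\det(\lambda_1a_1,\dots,\lambda_da_d)|$. By Cramer's rule, the
entries of $x$ and $Mw$ at a vertex lie in $\frac1{q_0}\Z$ and do not
depend on $M$. Their absolute values, like $q_0$, are at most
$(mU)^{O(d^2)}$. Choose the least $M\geq6$ which exceeds these absolute
values, and let $q=Mq_0$. Then $qT$ is integral, and every integer point
of $T$ has $w=0$. Consequently, $(h_i)$ is critical if and only if
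$(f_i)$ is, and the section is given by $w=0$.
\end{proof}

\begin{observation} \label{obs}
Let $f_1,\dots,f_m$ be a system of integer functions on $\R^d$, with
coefficients of absolute value at most $U$.
\begin{enumerate}[(a)]
\item If the system is critical, then $m\leq2^d$, and some combination of
 the $f_i$ with positive weights is a positive constant.
\item Suppose that the linear parts have rank $d'\geq1$. Then one can
 compute in polynomial time a linear surjection $\psi:\Z^d\to\Z^{d'}$ and
 integer functions $f_i'$ with $f_i=f_i'\circ\psi$, whose coefficients
 have absolute value at most $(2dU)^{O(d)}$. The system $(f_i')$ is
 critical if and only if $(f_i)$ is.
\end{enumerate}
\end{observation}

\begin{proof}
(a): The points $p^i$ are distinct modulo $2$, since otherwise a midpoint
would violate (C1). Suppose that $a_jv\geq0$ for all $j$ and $a_iv>0$ for
some $i$. We may take $v$ integer, and then $p^i+v$ violates (C1). By
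Stiemke's lemma, a positive combination of the $f_i$ is constant. Its
value at $p^1$ is positive.

(b): Let $A'$ consist of $d'$ independent rows $a_i$. Write $A'=(H\ 0)Q$
in Hermite normal form with $Q$ unimodular (see \cite{schrijver}), and let
$\psi$ consist of the first $d'$ rows of $Q$. Each $a_i$ equals
$\mu A'=\mu H\psi$ for some row vector $\mu$. The entries of $H$ and $\mu$
are at most $d!\,U^d$ in absolute value. Since $\psi$ is surjective,
$\mu H$ is integer, and criticality is preserved in both directions.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{universal}]
Apply Lemma \ref{slack} to $L$, and then Theorem \ref{main}(a) to $T$. The
resulting simplex has dimension $m+2+r(q)$. As $m\leq2^d$, we have
$\log q=O(d^3\log U)$. Hence $r(q)\leq\log\log U+O(\log(d+1))$.
\end{proof}

\subsection*{The two corollaries}

\begin{proof}[Proof of the upper bound in Corollary \ref{cuts}]
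Let $X\subseteq\R^d$ be the projection of the set of points in $P$ which
violate the inequality. It contains no integer point, and we may assume
that it is nonempty. By Motzkin's transposition theorem, $X$ is described
by the inequalities
\[
 \mu(b-Ax)+\nu(\alpha x-\gamma)\geq0\qquad(\text{strictly, if }\nu>0),
\]
where $(\mu,\nu)$ runs through the extreme rays of the cone
$\{(\mu,\nu)\geq0:\mu B=\nu\beta\}$. If the rays are scaled by Cramer's
rule, then all coefficients of these inequalities are, up to sign,
subdeterminants of the given matrix. Add $1$ to the left hand side of each
weak inequality. We obtain integer functions, with coefficients of
absolute value at most $D+1$, which are positive on $X$ and satisfy (C1).

Let $f_1,\dots,f_m$ be a minimal subfamily satisfying (C1). Since
$X\neq\emptyset$, we have $m\geq2$. By minimality, for each $i$ there is
$x^i\in\Z^d$ with $f_j(x^i)\geq1$ for all $j\neq i$. The standard bound
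for integer solutions \cite[Theorem~17.1]{schrijver} allows us to assume
$\|x^i\|_\infty\leq(2dD)^{O(d)}$.

For $i=1,\dots,m$ in turn, increase the constant term of $f_i$ by the
largest integer that preserves (C1). The point $x^i$ limits this increase
to $|f_i(x^i)|$. A further increase by $1$ would destroy (C1), so (C2) now
holds for $f_i$. It continues to hold when the other functions are
increased. The final system is therefore critical and positive on $X$.

By Observation \ref{obs}, we obtain a maximal lattice-free polytope $L$
with $\psi(X)\subseteq\intt(L)$. It has at most $2^d$ facets, with
coefficients bounded by $U=(2dD)^{O(d^2)}$. Apply Theorem \ref{universal}
to $L$, and compose the resulting map with $\psi$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{dp}]
Condition (C1) is in coNP and (C2) is in NP, so the problem lies in DP.
A formula in conjunctive normal form is minimally unsatisfiable if it is
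unsatisfiable but becomes satisfiable when any one clause is deleted.
Papadimitriou and Wolfe \cite{pw} proved that recognizing such formulas is
DP-complete. We may assume that there are at least two clauses.

Replace each positive literal by $x_j$ and each negative literal by
$1-x_j$, and let $f_i$ be the sum of the literals in the $i$-th clause.
For $x\in\Z^d$, declare the $j$-th variable true if $x_j\geq1$. If
$f_i(x)>0$, then the $i$-th clause is satisfied. On $\{0,1\}^d$, the
function $f_i$ is positive if the clause is satisfied and zero otherwise.
Hence $(f_i)$ is critical if and only if the formula is minimally
unsatisfiable.

We test by linear programming whether some positive combination of the
$f_i$ is a positive constant. If there is none, or if all $f_i$ are
constant, then the system is not critical and we output $[0,2]$. Otherwise
we apply Observation \ref{obs}(b), Lemma \ref{slack}, and formula
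\eqref{S}. This yields an integral simplex. It takes polynomial time,
because the minimality of $r(q)$ gives $N<q^4$. By Lemmas \ref{lift} and
\ref{slack}, the simplex is maximal lattice-free if and only if $(f_i)$ is
critical.
\end{proof}


\section{Details on the lower bounds} \label{det.lower}

Write $\Delta_e$ for the convex hull of the origin and the unit vectors in
$\R^e$. We need two published results.
\begin{itemize}
\item Let $Q$ be an integral polytope with an interior integer point, and
 let $a$ be an integer point on its boundary. Then there is an integral
 simplex, possibly of lower dimension, which has $a$ as a vertex and
 whose relative interior lies in $\intt(Q)$ and contains exactly one
 integer point \cite[Lemma~3.6]{aww}.
\item If an integral $j$-simplex has exactly one interior integer point,
 then all barycentric coordinates of that point are at least
 $1/(s_{j+1}-1)$ \cite[Theorem~2.1]{akn}.
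\end{itemize}
The next lemma extends the lattice diameter argument of \cite{aww,akn}
from segments to simplices. What matters is that the bound depends only on
the codimension.

\begin{lemma} \label{lower}
Let $S\subseteq\R^n$ be an integral maximal lattice-free polytope, and let
$\varphi:\R^e\to\R^n$, $e\geq1$, be an injective affine map with integer
coefficients. If $R>0$ and $\varphi(R\,e\,\Delta_e)\subseteq S$, then
$R\leq s_{n-e+1}-1$.
\end{lemma}

\begin{proof}
Let $\varphi_0$ be the linear part of $\varphi$. Choose a linear map $\pi$
with kernel $\varphi_0(\R^e)$ and $\pi(\Z^n)=\Z^{n-e}$. The integral
polytope $Q=\pi(S)$ has an interior integer point. This is trivial for
$e=n$, and otherwise $\pi^{-1}(Q)$ would be a lattice-free set larger than
$S$.

The image of $\pi\circ\varphi$ is a single integer point $a\in Q$. There
is an integer point
\[
 p=\theta a+(1-\theta)a'\in\intt(Q)\quad\text{with}\quad a'\in Q,\quad
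 \frac1{s_{n-e+1}-1}\leq\theta\leq1.
\]
If $a\in\intt(Q)$, take $p=a$ and $\theta=1$. Otherwise use the two
results above.

By convexity, the fiber $S\cap\pi^{-1}(p)$ contains a translate of
$\varphi_0(\theta R\,e\,\Delta_e)$. We write this translate as
$x^0+\varphi_0(c+\theta R\,e\,\Delta_e)$ with $x^0\in\Z^n$ and
$c\in\R^e$. Suppose that $\theta R>1$. The integer point $y$ with
$y_i=\lfloor c_i\rfloor+1$ is then interior to
$c+\theta R\,e\,\Delta_e$. Hence the relative interior of the fiber
contains an integer point. As $p\in\intt(Q)$, this point is interior to
$S$, a contradiction. Thus $R\leq1/\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Let
\[
 L_q=\{x\in\R^d:x\geq0,\ x_1+\dots+x_{d-1}+q(d-1)x_d\leq(q+1)(d-1)\}.
\]
The last inequality is tight at $\one$, so $L_q$ is lattice-free. The
points $\one$ and $\one-e_i$ show that it is maximal. Also, $qL_q$ is
integral.

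We prove slightly more than is stated. Let $S\subseteq\R^n$ be an integral
maximal lattice-free polytope, and let $\varphi$ be any affine map with
integer coefficients such that $\varphi(\intt(L_q))\subseteq\intt(S)$.
Then $\varphi$ is injective. Indeed, suppose that it is constant in a
direction $v\neq0$. Some facet function $f_i$ of $L_q$ increases along
$v$. For small $\varepsilon>0$, the integer point
$\varphi(p^i)=\varphi(p^i+\varepsilon v)$ is then interior to $S$.

The facet $x_d=0$ of $L_q$ is $(q+1)(d-1)\Delta_{d-1}$. Lemma \ref{lower}
gives $q+1\leq s_{n-d+2}-1$, and therefore
\begin{equation} \label{lb}
 n\geq d+r(q)-2\geq d+\log\log q-1.
\end{equation}
\end{proof}

\begin{proof}[Proof of the remaining lower bounds]
For Theorem \ref{universal}, take $L_q$ with $q\geq\max\{6,d\}$ and
$U=q^2$. Then \eqref{lb} reads $n\geq m+\log\log U-3$.

For Corollary \ref{cuts}, let $f_1,\dots,f_m$ be integer facet functions
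of a maximal lattice-free polytope $L$, and put
\[
 P=\{(x,y)\in\R^d\times\R:y\leq f_i(x)\text{ for all }i\}.
\]
The inequality $y\leq0$ is valid for the mixed integer points of $P$. If
it is an $S$-cut, then $\varphi(\intt(L))\subseteq\intt(S)$. For $L=L_q$
and large $q$ we may take $D=q^2$, since only one row depends on $q$. Then
\eqref{lb} gives $n\geq\log\log D$. For the system \eqref{delta}, which is
the usual example in this context (see \cite{joerg}), $\varphi$ sends the
points of $\{0,1\}^d$ to the boundary of $S$ and their midpoints to the
interior. No two of the images lie in a common facet, so $n+1\geq2^d$.

For Theorem \ref{facethm}(b), take $F=R\,e\,\Delta_e$ with an integer
$R\geq\max\{2,e\}$. Then $V\leq R^{2e}$. Lemma \ref{lower} and
\eqref{sylv} give $R<2^{2^{n-e}}$. Hence
$n-e>\log\log R\geq\log\log V-\log(2e)$.
\end{proof}


\section{Details on faces and facets} \label{det.faces}

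\subsection*{Prescribing a face}

The frame $Z_r$ dilates every face by the factor $N$. To retain $F$
itself, we place it transversally to a section of small dimension and
compress it by the same factor beforehand. The section is provided by the
following lemma.

\begin{lemma} \label{gen}
For $e\geq1$, let $k$ be the least positive integer with $2^k\geq e+2k+2$.
There is a critical system of integer functions
$f_0,\dots,f_e,h_1,\dots,h_l$ on $\R^k$, with $l<4k$ and coefficients of
absolute value $O(k)$, such that
\begin{enumerate}[(a)]
\item the sum of all functions is a positive constant, and
\item every integer function is an integer linear combination of
 $h_1,\dots,h_l$.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $k\geq4$. We start from the functions $\delta_u(z)$ of
\eqref{delta}, whose sum is constant. To the $2k+1$ points $0$, $e_j$, and
$e_j+e_{j+1}$, with indices modulo $k$, we attach the \emph{special}
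functions
\[
 2\delta_0,\qquad \delta_{e_j},\qquad \delta_{e_j+e_{j+1}}+(1-z_j)
\]
in place of $\delta_u$. This increases the sum by $k$.

If two other points $u,u'$ differ only in the last coordinate, we may
\emph{merge} them and attach to both the single function
$\delta_u+\delta_{u'}-1$. This function is twice the sum of their $k-1$
common terms. Merging keeps the total sum constant.

In all cases the function attached to $u$ is a positive combination of
terms of $\delta_u$, so (C1) holds as for \eqref{delta}. At the point $u$,
this function vanishes and all others are positive. This gives (C2) and
(a).

We merge as long as possible while more than $e+2k+2$ functions remain.
At least $2^{k-1}-2k-1$ pairs are available, and $2^{k-1}<e+2k$ by the
choice of $k$. The final number of functions therefore lies between
$e+2k+2$ and $e+4k$. We name $e+1$ nonspecial functions $f_0,\dots,f_e$,
and all remaining functions $h_1,\dots,h_l$.

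Since $\delta_{e_j}=\delta_0+1-2z_j$, the group generated by the special
functions contains
\[
 \eta_j=(\delta_{e_j+e_{j+1}}+1-z_j)-\delta_{e_j}-\delta_{e_{j+1}}
       =1-z_j-\delta_0.
\]
It thus contains $z_j=\eta_j+2\delta_0-\delta_{e_j}$, and then also
$\delta_0=\sum_jz_j$ and $1=\eta_j+z_j+\delta_0$. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{facethm}(a)]
By passing to Hermite normal form, we may assume $F=H\Delta_e$, where $H$
is a nonsingular integer matrix with entries in $[0,V]$.

Take the system of Lemma \ref{gen}, let $K$ be its sum, and write
$f=(f_1,\dots,f_e)$ and $h=(h_1,\dots,h_l)$. Under the map
$\iota(z)=\frac1K(f(z),h(z))$, the barycentric coordinates of
$\Delta_{e+l}$ pull back to this system, divided by $K$.

There are integer matrices $A$ and $B$ with $z=Ah(z)$ and $f(z)=Bh(z)$ for
all $z$. In particular, $\frac1Kh(\R^k)$ is an affine subspace of $\R^l$
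of dimension $k$. We describe it by $l-k$ independent integer affine
equations $E(y)=0$. The data $A$, $B$, and $E$ can be chosen with encoding
size polynomial in $e$. For $(x,y)\in\R^e\times\R^l$, define
$\Psi(x,y)=(z,w)$ by
\[
 z=KAy,\qquad w=\big(H(x-By),\,E(y)\big).
\]
Since $A$ is injective on the subspace $E=0$, the values $Ay$ and $E(y)$
determine $y$. Thus $\Psi$ is an affine bijection of $\R^{e+l}$ with
integer coefficients. It satisfies $\Psi(\iota(z))=(z,0)$.

Consequently, $T=\Psi(\Delta_{e+l})$ is an integral simplex whose facet
functions restrict to a critical system on $w=0$. The face $y=0$ of
$\Delta_{e+l}$ is mapped to $\{0\}\times F\times\{E(0)\}$.

On $T$ we have $\|w\|_\infty\leq(2V)^{(e+1)^{O(1)}}$. Put $r=n-e-l$ and
$N=s_1\cdots s_r$. Since $l=O(\log(e+1))$, the hypothesis on $n$ and
\eqref{sylv} give $\|w\|_\infty<N$ on $T$, provided that $C$ is large
enough. All integer points of the simplex
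\[
 L=\{(z,w/N):(z,w)\in T\}
\]
therefore have $w=0$, and so $L$ is maximal lattice-free. The simplex
$NL=\{(Nz,w):(z,w)\in T\}$ is integral and still has the face
$\{0\}\times F\times\{E(0)\}$. By Lemmas \ref{lift} and \ref{axisframe},
$Z_r*L$ is the required simplex of dimension $n$.
\end{proof}

\subsection*{Cubes in the facets}

We attach a simplex to each full binary tree. Its inequalities are
weighted versions of the clauses of a decision tree. These form a
minimally unsatisfiable formula with one more clause than variables, a
class studied by Aharoni and Linial \cite{al}. The weights are chosen to
make the vertices half-integral. We write $|\ell|$ for the depth of a leaf
$\ell$, so that $\sum_\ell2^{-|\ell|}=1$.

\begin{lemma} \label{tree}
Consider a full binary tree with $k\geq1$ inner nodes $v$, each carrying a
variable $x_v$. Let each $x\in\{0,1\}^k$ select a leaf by turning left at
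$v$ if $x_v=0$ and right otherwise. There is a maximal lattice-free
simplex $L\subseteq\R^k$, with facets indexed by the leaves, such that
$2L$ is integral and each $x\in\{0,1\}^k$ lies in the relative interior of
the facet that it selects.
\end{lemma}

\begin{proof}
We define functions $f_\ell$ recursively, so that
$E=\sum_\ell2^{-|\ell|}f_\ell$ equals $0$ for the tree with a single node
and $1$ for every other tree. For a single node, put $f_\ell=0$. Otherwise
let $\xi$ be the variable of the root, and let $f'_\ell,E'$ and
$f''_\ell,E''$ belong to the left and right subtrees. Put
\[
 f_\ell=c\,\xi+\mu f'_\ell\quad\text{on the left},\qquad
 f_\ell=c\,(1-\xi)+\mu f''_\ell\quad\text{on the right}.
\]
Here $(c,\mu)$ is $(2,1)$, $(1,1)$, or $(1,\frac12)$, according to whether
$E'+E''$ is $0$, $1$, or $2$. In each case
$E=\frac12(c+\mu(E'+E''))=1$.

Each $f_\ell$ is a positive combination of the terms $x_v$ for the left
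turns and $1-x_v$ for the right turns on the path to $\ell$. Given an
integer point, turn left exactly when $x_v\leq0$. This leads to a leaf
with $f_\ell\leq0$. At a point of $\{0,1\}^k$, the function of the
selected leaf vanishes and all others are positive. So the system is
critical.

We claim that, for any reals $n_\ell$, there is exactly one point at which
$f_\ell-2^{|\ell|}n_\ell$ is independent of $\ell$, and that this point is
half-integral if the $n_\ell$ are integers. This is trivial for a single
node. In general, we apply the claim to both subtrees with the numbers
$2n_\ell/\mu$. This determines all variables other than $\xi$. Let $n'$
and $n''$ be the sums of the $n_\ell$ on the two sides. Averaging over
each subtree shows that the remaining condition is
\[
 c\,\xi+\mu E'-2n'=c\,(1-\xi)+\mu E''-2n''.
\]
Its solution satisfies $2\xi=1+\big(\mu(E''-E')+2(n'-n'')\big)/c$. For
integers $n_\ell$, this is an integer in each of the three cases. The
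claim follows.

If $\sum_\ell n_\ell=1$, then the common value in the claim is
$E-\sum_\ell n_\ell=0$. Hence the functions $2^{-|\ell|}f_\ell$ are the
barycentric coordinates of a simplex $L$. Taking unit vectors for
$(n_\ell)$ shows that its vertices are half-integral.
\end{proof}

\begin{proof}[Proof of Theorem \ref{kraft}]
(a): The points of a unimodular copy of $\{0,1\}^t$ are distinct modulo
$2$. Two integer points in the relative interiors of different facets are
also distinct modulo $2$, because their midpoint is interior to the
simplex. There are $2^d$ residue classes in all.

(b): We have $\sum_{i=1}^d2^{-(d-t_i)}\leq1$. By Kraft's theorem on prefix
codes, there is a binary tree with leaves $\ell_1,\dots,\ell_d$ such that
$|\ell_i|\leq d-t_i$. Suppressing the nodes with only one child makes the
tree full, with $d-1$ inner nodes. Let $L\subseteq\R^{d-1}$ be the simplex
of Lemma \ref{tree}. By Lemmas \ref{lift} and \ref{axisframe},
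\[
 S=Z_1*L=\conv\big((2L\times\{0\})\cup\{2e_d\}\big)
\]
is an integral maximal lattice-free simplex.

The points of $\{0,1\}^{d-1}$ which select $\ell_i$ form a cube of
dimension $d-1-|\ell_i|\geq t_i-1$. Placed at height $x_d=1$, this cube
lies in the relative interior of the corresponding facet of $S$.

The remaining facet is $2L\times\{0\}$. Fix $p\in\{0,1\}^{d-1}$ with root
variable $1$. Every $p'\in\{0,1\}^{d-1}$ with root variable $0$ selects a
different leaf, so $p+p'\in\intt(2L)$. These sums form a cube of dimension
$d-2$. Since $2^{t_0}<2^d$, we obtain $\rho_0\geq d-2\geq t_0-1$.
\end{proof}


\end{document}
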